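# On the undecidability of comparing time-indexed formulations for the resource-constrained project scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-indexed formulations of the resource-constrained project scheduling problem are ranked by comparing their linear programming (LP) relaxations over whole classes of instances. We show that no algorithm can carry out such comparisons in general, even for the two classical formulations. Consider projects with one resource and chain precedence constraints, whose durations, demands, capacity and horizon are affine functions of two integer parameters. It is undecidable whether the aggregated and disaggregated formulations always give the same bound. It is also undecidable whether a given valid inequality is ever an actual cutting plane for the disaggregated formulation. If deadlines and one branching arc are allowed, a family on which the disaggregated bound is always exact cannot be distinguished from one on which it is sometimes off by a factor of at least $2-\varepsilon$. For data polynomial in one parameter $e$, the sets of values on which the two bounds agree are exactly the sets recognizable in time polynomial in $e$. We also give two positive results for affine families. Without resources, it is decidable whether Presburger-definable constraints describe the disaggregated polytope within its affine hull. Without deadlines and with an unrestricted horizon, the worst-case integrality gap can be computed to any precision.

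## 1 Introduction

Many time-indexed integer linear programming formulations have been proposed for the resource-constrained project scheduling problem (RCPSP). Artigues [1] showed that several of them are weaker than the classical disaggregated formulation, or are that formulation after a non singular change of variables. Kolter, Grunow and Kolisch [11] found that several Dantzig–Wolfe reformulations do not improve its bound either. The note [1] ends by asking that, in any new formulation, constraints which restate known ones be told apart from actual cutting planes. On one numerical instance, linear programming does this. A comparison of formulations, however, is a statement about infinitely many instances. This paper asks whether a general method exists for settling such statements.

An RCPSP instance has activities $V=\{0,\dots,n+1\}$ with integer durations $p_i\ge 0$, and an acyclic set $E$ of precedence arcs. The dummy activities $0$ and $n+1$ have zero duration and come first and last. We ignore them when describing the shape of the precedence graph. Resource $k$ has capacity $R_k\ge1$, and activity $i$ requires $r_{ik}$ units of it, with $0\le r_{ik}\le R_k$. A schedule is a vector $S$ of nonnegative integer start times such that

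$$S_j-S_i\ge p_i\qquad \forall (i,j)\in E, \tag{1}$$
$$\sum_{i:\,S_i\le t<S_i+p_i} r_{ik}\le R_k\qquad \forall t,\ \forall k. \tag{2}$$

The minimum makespan $S_{n+1}$ is denoted by $\mathrm{OPT}$. Given a horizon $UB\ge\mathrm{OPT}$, longest path computations give earliest and latest start times $ES_i$ and $LS_i$. *Deadlines*, which lower $LS_i$ further, are used only where we say so. Period $t$ is the interval $[t,t+1)$.

An *affine family* is a set of instances with the same activities, arcs and resources, whose numerical data are affine functions, with integer coefficients, of some nonnegative integer parameters. *Polynomial families* are defined in the same way. An affine family is a very restricted class of instances: its optimal makespan is a piecewise linear function that can be described effectively. We show that its LP bounds can nevertheless simulate any computation.

- On affine families with one resource and disjoint chains, it is undecidable whether disaggregating the precedence constraints ever improves the bound (Theorem 1). For polynomial families we characterize the sets of parameter values at which it does (Theorem 2).
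- In the same affine setting, it is undecidable whether a valid equation $x_{it}=0$ is an actual cutting plane (Theorem 3). Hence no algorithm decides whether a valid formulation is equivalent to the disaggregated one on all instances (Corollary 1).
- With deadlines and one branching arc, undecidability persists with a gap of $2-\varepsilon$ (Theorem 4).
- The resource is necessary for Theorem 3 (Theorem 5). The gap in Theorem 4 is impossible without deadlines when the horizon is unrestricted (Theorem 6).

We know of no earlier undecidability result on the strength of scheduling formulations, but several ingredients are classical. Translation-invariant constraints in two dimensions can encode computations [3, 8], and linear inequalities can force a deterministic Boolean computation [7]. Some structured linear programs are known to represent all linear programs [5, 14]. These last results concern individual instances, whose number of combinatorial objects grows with the system encoded. Recent undecidability results for loops with linear constraints [18] use integer variables and a freely chosen polyhedron. Here the variables are continuous, the number of activities is an absolute constant, and the only constraints available are those of the classical formulation.

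Section 2 recalls the formulations. Section 3 gives the basic construction, which is applied to bounds in Section 4 and to cutting planes in Section 5. Section 6 contains the positive results, and Section 7 concludes.

## 2 Known results on the aggregated and disaggregated formulations

Let $H=\{0,\dots,UB\}$. The pulse variable $x_{it}$ indicates that activity $i$ starts at time $t$. It is zero outside $[ES_i,LS_i]$. The step variable is $\xi_{it}=\sum_{\tau\le t}x_{i\tau}$. Both LP relaxations contain

$$\min\ \sum_{t\in H}t\,x_{n+1,t} \tag{3}$$
$$\sum_{t\in H}x_{it}=1,\qquad x_{it}\ge0\qquad \forall i\in V, \tag{4}$$
$$\sum_{i\in V}r_{ik}\sum_{\tau=t-p_i+1}^{t}x_{i\tau}\le R_k\qquad\forall t\in H,\ \forall k. \tag{5}$$

The aggregated relaxation (DT) [13] adds

$$\sum_{t\in H}t\,x_{jt}-\sum_{t\in H}t\,x_{it}\ge p_i\qquad\forall (i,j)\in E, \tag{6}$$

and the disaggregated relaxation (DDT) [4] adds instead

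$$\xi_{jt}\le\xi_{i,t-p_i}\qquad\forall (i,j)\in E,\ \forall t\in H. \tag{7}$$

Their optimal values satisfy $z_{DT}\le z_{DDT}\le\mathrm{OPT}$. The *load* of a set of activities in period $t$ is its contribution to the left-hand side of (5).

Without constraints (5), the polytope of (DDT) is integral [6, 15]. The disaggregated step and on/off formulations are images of (DDT) under non singular transformations [1, 6, 15], so all our results on (DDT) apply to them as well.

We also use three general facts.

- Linear programs can be solved in polynomial time [10].
- Presburger arithmetic, the first-order theory of the integers with addition and order, is decidable [12].
- There is a Turing machine $\mathcal U$ for which the set of $e$ such that $\mathcal U$ does not accept $1^e$ is $\Pi^0_1$-complete, and in particular undecidable [16].

## 3 Encoding linear systems with time lags

A *lag system* $\Sigma$ consists of a finite set $\Gamma$ of size $m\ge2$, an integer $T\ge2$, and $K$ blocks. Block $k$ is given by two subsets $A_k,B_k\subseteq\Gamma$ and three integers satisfying
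$$1\le d_k<g_k\le h_k\le T.$$
The system is *feasible* if the following constraints have a real solution:

$$y_{\gamma t}\ge0,\qquad\sum_{\gamma\in\Gamma}y_{\gamma t}=1\qquad 0\le t<T, \tag{8}$$
$$\sum_{\gamma\in A_k}y_{\gamma t}+\sum_{\gamma\in B_k}y_{\gamma,t-d_k}\le1\qquad 1\le k\le K,\ \ g_k\le t<h_k. \tag{9}$$

We encode $\Sigma$ with a single resource and a number of activities that depends only on $m$ and $K$. A *spacer* is an activity with zero demand.

For each $\gamma\in\Gamma$, build a chain that contains, in this order, the unit-duration activities
$$a_{\gamma0},\ a_{\gamma1},\ b_{\gamma1},\ \dots,\ a_{\gamma K},\ b_{\gamma K},\ a_{\gamma,K+1}.$$
Insert spacers between them so that $a_{\gamma k}$ has earliest start $2kT$ and $b_{\gamma k}$ has earliest start $2kT+d_k$. Put $A_0=A_{K+1}=\Gamma$. The demand of $a_{\gamma k}$ is $T$ if $\gamma\in A_k$ and $0$ otherwise. The demand of $b_{\gamma k}$ is $T$ if $\gamma\in B_k$ and $0$ otherwise. We call these chains the *$\Gamma$-chains* and write $f_\gamma=a_{\gamma,K+1}$.

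Let $W=(2K+3)T$. The *narrow* periods are those in
$$[0,T)\ \cup\ \bigcup_{k=1}^K[2kT+g_k,\,2kT+h_k)\ \cup\ [W-T,W).$$

Activity $i$ has *offset* $s$ if it starts at $ES_i+s$. A *placement* gives every activity of the $\Gamma$-chains nonnegative pulse values that sum to one and are supported on the offsets $0,\dots,T$. For $\theta>0$, a placement is *$\theta$-admissible* if its load is at most $\theta$ in every narrow period and at most $(m-\theta)T$ in period $W$.

The inequalities on $d_k,g_k,h_k$ have two consequences.

- The activities with index $k$ stay inside $[2kT,2(k+1)T)$. Hence the load of a placement never exceeds $2mT$.
- At offset $T$, no activity $a_{\gamma k}$ or $b_{\gamma k}$ lies in a narrow period. For $1\le k\le K$, the same holds at offset $0$.

**Lemma 1.**

1. *If, for some $\theta>0$, a $\theta$-admissible placement satisfies (7) along the chains, then $\Sigma$ is feasible.*
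2. *If $\Sigma$ is feasible, some $1$-admissible placement satisfies (7) along the chains.*
3. *For every $\Sigma$, some $1$-admissible placement satisfies (6) along the chains.*

*Proof.* We begin with the first statement. Put $F_i(s)=\xi_{i,ES_i+s}$. If $j$ immediately follows $i$ in a chain, then $ES_j=ES_i+p_i$, so (7) reads $F_j(s)\le F_i(s)$.

The activities $f_\gamma$ have total load $mT$, all of it in the periods $W-T,\dots,W$. The admissible loads of these periods add up to $\theta T+(m-\theta)T=mT$, so each of them is attained. Therefore
$$\sum_\gamma F_{f_\gamma}(s)=\frac{\theta(s+1)}T\qquad(0\le s<T).$$
The narrow periods $0,\dots,T-1$ give
$$\sum_\gamma F_{a_{\gamma0}}(s)\le\frac{\theta(s+1)}T\qquad(0\le s<T).$$
Since $F_i(s)$ is nonincreasing along each chain, it must be constant along each chain. All activities of chain $\gamma$ thus have the same pulse value at offset $s$. For $s<T$, write this value as $\theta y_{\gamma s}/T$.

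The displayed equality gives (8). For $g_k\le t<h_k$, the load in period $2kT+t$ is $\theta$ times the left-hand side of (9). This period is narrow, so (9) holds.

For the second statement, let $y$ solve (8)–(9). Give every activity of chain $\gamma$ the value $y_{\gamma s}/T$ at each offset $s<T$, and the remainder at offset $T$. The remainder is nonnegative because $y_{\gamma s}\le1$. Constraints (7) hold with equality. The load is at most $1$ in the narrow periods by (8) and (9), and it is $(m-1)T$ in period $W$.

For the third statement, give $a_{\gamma0}$ and $f_\gamma$ the value $1/(mT)$ at each offset $s<T$, and $1-1/m$ at offset $T$. Split every other activity between offsets $0$ and $T$ so that it has the same mean offset as these two. Then (6) holds with equality. The load is $1$ in the first and last narrow intervals, $0$ in the other narrow periods, and $(m-1)T$ in period $W$. $\square$

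## 4 Comparing the aggregated and disaggregated bounds

The instance $I(\Sigma)$ has capacity $R=2mT+1$. It consists of the $\Gamma$-chains and one more chain, the *backbone*, of total duration $L=W+1$. When run from time $0$ without interruption, the backbone leaves

- $1$ unit of capacity free in the narrow periods,
- $(m-1)T$ units free in period $W$,
- all $R$ units free in the other periods.

This takes $2K+4$ activities, one for each of the intervals that define this profile. Some may have duration zero. All data of $I(\Sigma)$ are affine in $T$ and the numbers $d_k,g_k,h_k$.

**Proposition 1.** *The instance $I(\Sigma)$ has $\mathrm{OPT}=L+1$. For every $UB\ge L+1$, we have $z_{DT}=L$, and $z_{DDT}=L$ if and only if $\Sigma$ is feasible.*

*Proof.* We have $ES_{n+1}=L$. In a solution of (DDT) with value $L$, we therefore have $x_{n+1,L}=1$. Constraints (7) then fix the backbone at its earliest start times and restrict the $\Gamma$-chains to offsets at most $T$. By (5), the $\Gamma$-chains form a $1$-admissible placement, so $\Sigma$ is feasible by Lemma 1.

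Conversely, any $1$-admissible placement satisfies (5) together with the earliest-start backbone, and it finishes by time $L$. The last two statements of Lemma 1 give $z_{DDT}=L$ when $\Sigma$ is feasible, and $z_{DT}=L$ always.

In a schedule of makespan $L$, no $f_\gamma$ fits in a narrow period, since $T\ge2$. All of them would run in period $W$, which has room for only $m-1$. Hence $\mathrm{OPT}\ge L+1$. To attain this value, start the backbone at time $0$, run every $f_\gamma$ in period $W+1$, and give all other activities of the $\Gamma$-chains offset $T$. $\square$

We next encode computations in lag systems. The idea is the usual one for deterministic tilings [3, 7], with the plane wound onto the time axis by two lags, $1$ and $N$.

**Lemma 2.** *For every deterministic one-tape Turing machine $\mathcal M$, there are lag systems $\Sigma^+(e,\alpha,\beta)$ and $\Sigma^-(e,\alpha,\beta)$, defined for all integers $e,\alpha,\beta\ge0$, with the following properties.*

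1. *The sets $\Gamma,A_k,B_k$ and the number $K$ do not depend on $(e,\alpha,\beta)$. The numbers $T,d_k,g_k,h_k$ are affine in $(e,\alpha,\beta)$.*
2. *For each $(e,\alpha,\beta)$, exactly one of the two systems is feasible.*
3. *If $\Sigma^+(e,\alpha,\beta)$ is feasible, then $\mathcal M$ accepts $1^e$.*
4. *If $\mathcal M$ accepts $1^e$ within $s$ steps, then $\Sigma^+(e,s,(e+s+1)s)$ is feasible.*

*Proof.* Let $N=e+1+\alpha$. Consider a finite automaton that moves forward around a circular tape of $N$ cells, rewriting one cell at each step. Its states $q_t$ and scanned letters $c_t$ satisfy

$$(q_{t+1},\,c_{t+N})=\varphi(q_t,c_t),\qquad c_0\cdots c_{N-1}=1^e0^{N-e}, \tag{10}$$

where $\varphi$ is a total transition function, $q_0$ is the initial state, and $0$ is the blank.

Such an automaton can simulate $\mathcal M$, with $\varphi$ independent of $e$ and $N$. We may assume that $\mathcal M$ never moves left of its first cell. The automaton marks that cell at its first step, and the mark is kept as part of the letter.

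A right move takes one step. For a left move, the automaton writes a placeholder and carries the letter that $\mathcal M$ writes. At each subsequent cell it exchanges the carried letter with the one it finds. After $N$ steps it is back at the placeholder. The tape has then been rotated by one position, and the carried letter is the one that $\mathcal M$ should now scan.

If a right move reaches the marked cell, the tape is too short, and the automaton enters an absorbing state *no*. It does the same if $\mathcal M$ rejects. If $\mathcal M$ accepts, it enters an absorbing state *yes*. Thus *yes* is reached only if $\mathcal M$ accepts. If $\mathcal M$ accepts within $s$ steps and $N>s$, then $q_{N(s+1)}=\textit{yes}$.

Let $\Gamma$ be the set of pairs (state, letter), and let $T=N+3+\beta$. We use the following blocks. The first row gives one block for each state $q$, and the second gives one for each letter $c$.

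| $A_k$ | $B_k$ | $d_k$ | $[g_k,h_k)$ |
|---|---|---|---|
| state $\ne q$ | $\varphi$ gives new state $q$ | $1$ | $[3,T)$ |
| letter $\ne c$ | $\varphi$ writes $c$ | $N$ | $[N+2,T)$ |
| state $\ne q_0$ | $\Gamma$ | $1$ | $[2,3)$ |
| letter $\ne 1$ | $\Gamma$ | $1$ | $[2,e+2)$ |
| letter $\ne 0$ | $\Gamma$ | $1$ | $[e+2,N+2)$ |
| state $\ne$ *yes* in $\Sigma^+$, state $=$ *yes* in $\Sigma^-$ | $\Gamma$ | $1$ | $[T-1,T)$ |

All blocks satisfy $1\le d_k<g_k\le h_k\le T$. By (8), a block with $B_k=\Gamma$ simply excludes $A_k$ on its interval.

We claim that the first five rows force $y_{\cdot,t}$ to be the unit vector of $(q_{t-2},c_{t-2})$ for $2\le t<T$. For $t=2$, this follows from rows three to five. For $t>2$, the induction hypothesis at $t-1$ and the first row exclude every state except $q_{t-2}$. Every letter except $c_{t-2}$ is excluded by rows four and five if $t<N+2$, and otherwise by the second row and the hypothesis at $t-N$. This proves the claim.

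Conversely, these unit vectors satisfy the first five rows, whatever distributions are chosen at $t=0,1$. The last row therefore makes $\Sigma^+$ feasible exactly when $q_{N+\beta}=\textit{yes}$, and $\Sigma^-$ feasible exactly in the other case. The four properties follow. $\square$

**Theorem 1.** *There is an affine family $I(e,\alpha,\beta)$, with one resource and a precedence graph made of disjoint chains, for which the following problem is $\Pi^0_1$-complete, hence undecidable: given $e$, is $z_{DT}=z_{DDT}$ for all $\alpha,\beta\ge0$?*

*Every member has $z_{DT}=\mathrm{OPT}-1$, and $\lceil z_{DDT}\rceil=\mathrm{OPT}$ whenever the two bounds differ. The horizon can be any affine function that is at least $\mathrm{OPT}$.*

*Proof.* Apply Lemma 2 to $\mathcal U$ and take $I(\Sigma^-(e,\alpha,\beta))$. By Proposition 1, the bounds agree for all $\alpha,\beta$ exactly when all the systems $\Sigma^-(e,\alpha,\beta)$ are feasible. By Lemma 2, this holds exactly when $\mathcal U$ does not accept $1^e$. The problem is in $\Pi^0_1$ because each member can be tested by linear programming. The remaining statements follow from Proposition 1. $\square$

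The same construction determines where the two bounds can agree. The statement is analogous to the characterization of first-order spectra by Jones and Selman [9].

**Theorem 2.** *For a set $X$ of nonnegative integers, the following are equivalent.*

1. *Membership of $e$ in $X$ is decidable in time polynomial in the value of $e$.*
2. *There is a polynomial family $I(e)$ such that $X=\{e: z_{DT}(I(e))=z_{DDT}(I(e))\}$.*

*The family can be chosen with one resource and disjoint chains.*

*Proof.* For a polynomial family, both linear programs have size polynomial in $e$. Thus the second condition implies the first.

Conversely, let a one-tape machine decide $X$ on input $1^e$ within $\pi(e)$ steps, where $\pi$ is a polynomial with nonnegative integer coefficients. By Lemma 2, the system
$$\Sigma^+\bigl(e,\ \pi(e),\ (e+\pi(e)+1)\pi(e)\bigr)$$
is feasible exactly when $e\in X$. Apply Proposition 1 with $UB=L+1$. $\square$

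For example, there is a polynomial family on which disaggregation improves the bound exactly when $e$ is prime.

## 5 Recognizing actual cutting planes

An inequality is *valid* for an instance if every schedule within the horizon satisfies it. It is *redundant* if every solution of (DDT) satisfies it. An actual cutting plane is a valid inequality that is not redundant.

To test redundancy, we need an instance that has a schedule within its horizon, and in which one variable can become positive in (DDT) only if $\Sigma$ is feasible. This is the purpose of the parameter $\theta$ in Lemma 1.

Let $D\ge0$ be an integer, and put $\lambda=W+D+2$ and $L'=W+\lambda$. The instance $I'(\Sigma,D)$ has capacity $R=2mT+1$ and horizon $UB=L'$. It consists of the following chains.

- The $\Gamma$-chains, each extended by a final spacer of duration $L'-W-1$. Their offsets are therefore at most $T$.
- A single activity $v$ of duration $\lambda$ and demand $1$. Its start window is $[0,W]$.
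- A chain made of a spacer of duration $W$, a unit activity $u$ of demand $T$, a unit activity $w$ of demand $1$, and a spacer of duration $W-1$. The start windows of $u$ and $w$ are $[W,\lambda-1]$ and $[W+1,\lambda]$.
- A backbone of total duration $L'$, which is fixed by the horizon. Before period $W$ it is the same as in Section 4. Afterwards it leaves the capacities shown below.

| Periods | $W$ | $W+1,\dots,\lambda-2$ | $\lambda-1$ | $\lambda$ | $\lambda+1,\dots,L'-1$ |
|---|---|---|---|---|---|
| Free capacity | $mT+1$ | $1$ | $R$ | $1$ | $R$ |

**Proposition 2.** *The instance $I'(\Sigma,D)$ has a schedule within its horizon, and $x_{uW}=0$ is valid. Moreover:*

1. *if $\Sigma$ is infeasible, every solution of (DDT) has $x_{uW}=0$ and $x_{u,\lambda-1}=1$;*
2. *if $\Sigma$ is feasible, some solution of (DDT) has $x_{uW}=1$;*
3. *in both cases, some solution of (DT) has $x_{uW}=1$.*

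*Proof.* Start $v$ at $0$, $u$ at $\lambda-1$ and $w$ at $\lambda$, and give the $\Gamma$-chains offset $T$. The $\Gamma$-chains then avoid the narrow periods and have load $mT$ in period $W$. All capacities are respected, so this gives a schedule.

Now take any solution of (DDT) and put $\theta=x_{uW}$. Whatever its start time, $v$ is in progress in the periods $W,\dots,\lambda-1$. It uses all the free capacity in the periods $W+1,\dots,\lambda-2$, so $u$ has no pulse there. Hence $\xi_{u,\lambda-2}=\theta$ and $x_{u,\lambda-1}=1-\theta$.

Activity $v$ is in progress in period $\lambda$ unless it starts at $0$. Constraint (5) for this period gives $(1-x_{v0})+x_{w\lambda}\le1$. Combining this with (7) for the arc $(u,w)$, we get
$$x_{v0}\ \ge\ x_{w\lambda}\ =\ 1-\xi_{w,\lambda-1}\ \ge\ 1-\xi_{u,\lambda-2}\ =\ 1-\theta .$$
So $v$ has load at least $1-\theta$ in every narrow period, which leaves at most $\theta$ for the $\Gamma$-chains. In period $W$, the activities $v$ and $u$ have load $1+\theta T$, which leaves $(m-\theta)T$. If $\theta>0$, the $\Gamma$-chains therefore form a $\theta$-admissible placement, and $\Sigma$ is feasible by Lemma 1. This proves the first statement.

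In a schedule with $\theta=1$, at most $m-1$ of the activities $f_\gamma$ run in period $W$. Another one would have to run in a narrow period, which is impossible since $T\ge2$. Thus $x_{uW}=0$ is valid.

Finally, start $v$ and $u$ at $W$, $w$ at $\lambda-1$, and the final spacers of the $\Gamma$-chains at $W+1$. The capacity that remains accommodates any $1$-admissible placement. The last two statements of Lemma 1 complete the proof. $\square$

**Theorem 3.** *There is an affine family $I'(e,\alpha,\beta)$, with one resource and disjoint chains, together with an activity $u$ and an affine function $W(e,\alpha,\beta)$, such that $x_{uW}=0$ is valid for every member and the following problem is $\Pi^0_1$-complete: given $e$, is $x_{uW}=0$ redundant for all $\alpha,\beta\ge0$?*

*Proof.* Apply Lemma 2 to $\mathcal U$ and take $I'(\Sigma^+(e,\alpha,\beta),0)$. By Proposition 2, the equation is always redundant exactly when all the systems $\Sigma^+(e,\alpha,\beta)$ are infeasible. This holds exactly when $\mathcal U$ does not accept $1^e$. Membership in $\Pi^0_1$ again follows from linear programming. $\square$

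This result extends to formulations defined on all RCPSP instances. Say that an instance *contains* $I'(e,\alpha,\beta)$ if it has the same horizon, and if some of its activities and one of its resources have the durations, demands and capacity of $I'(e,\alpha,\beta)$, with all its arcs present. Further activities, arcs and resources are allowed.

Let $(F_e)$ be (DDT) with the equation $x_{uW}=0$ added for every such occurrence and all $\alpha,\beta\ge0$. This is a single additional family of constraints, with no additional variables. Its range is specified by finitely many arcs and linear equations in the data.

**Corollary 1.** *Every $(F_e)$ is a valid formulation of the RCPSP. It is undecidable, given $e$, whether $(F_e)$ and (DDT) have the same LP relaxation on all instances.*

*Proof.* Restrict a solution of (DDT) to an occurrence of $I'(e,\alpha,\beta)$, and put the dummy activities at $0$ and $UB$. The result solves (DDT) for $I'(e,\alpha,\beta)$, since deleting activities, arcs and resources only reduces loads and widens time windows. Integrality is preserved. Thus validity and redundancy both pass from $I'(e,\alpha,\beta)$ to every instance containing it. The conclusion follows from Theorem 3. $\square$

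In Theorem 1, the two bounds differ by at most one time unit. With deadlines, the difference can be made almost as large as the smaller bound.

**Theorem 4.** *For every $\varepsilon>0$, there are two affine families with parameters $(e,\alpha,\beta)$, one resource and deadlines, whose precedence graph consists of disjoint chains and one activity attached by a further arc, such that every member satisfies*
$$\mathrm{OPT}\ge(2-\varepsilon)\,z_{DT}\qquad\text{and}\qquad z_{DDT}\in\{z_{DT},\mathrm{OPT}\}.$$
*For the first family, it is undecidable, given $e$, whether $z_{DDT}=\mathrm{OPT}$ for all $\alpha,\beta$. For the second, it is undecidable whether $z_{DDT}=z_{DT}$ for all $\alpha,\beta$.*

*Proof.* Take an integer $c\ge3/\varepsilon$ and put $D=cW$. Impose the latest start times of the non-dummy activities of $I'(\Sigma,D)$ as deadlines. Add a spacer of duration $\lambda-1$ that succeeds $u$ and has no deadline, and choose any $UB\ge2\lambda-1$. Solutions of (DDT) for the new instance restrict to solutions for $I'(\Sigma,D)$.

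By Proposition 2, $u$ starts at $\lambda-1$ in every schedule, so $\mathrm{OPT}=2\lambda-1$. If $\Sigma$ is infeasible, the same start is forced in (DDT), and $z_{DDT}=2\lambda-1$.

When $u$ starts at $W$, the new spacer can finish at $W+\lambda=L'$, which is the length of the backbone. Proposition 2 therefore gives $z_{DT}=L'$ always, and $z_{DDT}=L'$ when $\Sigma$ is feasible. Finally,
$$\frac{2\lambda-1}{L'}=2-\frac{2W+1}{W+\lambda}\ \ge\ 2-\frac3c\ \ge\ 2-\varepsilon .$$
The two families are obtained from the systems $\Sigma^+$ and $\Sigma^-$ of $\mathcal U$. $\square$

## 6 Comparisons that can be carried out algorithmically

For an affine family, the statement that $S$ is a schedule of the member with given parameter values is a Presburger formula. Indeed, (2) says that for each of the finitely many sets of activities, if they are all in progress at some time, then their demands fit. Hence $\mathrm{OPT}$ is Presburger-definable, and the validity of an equation $x_{it}=0$, with $t$ affine, is decidable on the whole family. The undecidability in Theorem 3 comes entirely from the relaxation.

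Consider a system of linear inequalities in the pulse variables, with finitely many rows for each member, indexed by integer vectors. Call it *definable* if we are given Presburger formulas for its index set and for the statements that a schedule satisfies a row and that it satisfies a row with equality.

Constraints (4), (6) and (7) are definable. So are the on/off duration, non-preemption and precedence constraints compared in [1]. For example, on a schedule, a sum of on/off variables over consecutive periods is the length of the intersection of two intervals.

**Theorem 5.** *Given an affine family without resources and a definable system, one can decide*

1. *whether the system is redundant for (DDT) on every member;*
2. *whether, on every member, the system describes the polytope of (DDT) within the affine hull of that polytope.*

*Proof.* The polytope is integral. A row is therefore redundant exactly when every schedule satisfies it, so the first question is a Presburger sentence.

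Suppose that all rows are redundant. They describe the polytope within its affine hull exactly when every facet is the face defined by one of them. The facets are the inclusion-maximal nonempty proper faces among those defined by $x_{it}\ge0$ and (7). By integrality, a face is determined by the schedules it contains. Nonemptiness, properness, inclusion and equality of these faces can thus be expressed by quantifying over schedules and row indices. The second question is therefore a Presburger sentence too. $\square$

With resources, an approximate comparison remains possible if the end of the schedule is not constrained. For an instance without deadlines, let $z_\infty=\inf_{UB}z_{DDT}$.

**Theorem 6.** *Given an affine family without deadlines, with any number of resources and positive total duration, and given a rational $\varepsilon>0$, one can compute the supremum of $\mathrm{OPT}/z_\infty$ over the family to within $\varepsilon$.*

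*Proof.* Number the $n$ non-dummy activities in topological order, and put $P=\sum_ip_i$ and $\rho_{ik}=r_{ik}/R_k$. We first extend $z_\infty$ to real data.

A *random plan* is a bounded random vector $S$ of nonnegative real start times that always satisfies (1), and for which
$$\sum_i\rho_{ik}\Pr(S_i\le t<S_i+p_i)\le1\qquad\text{for all real }t\text{ and all }k.$$
Let $\zeta(p,\rho)$ be the infimum of the expected makespan over random plans. It is positively homogeneous in $p$. It satisfies $P/n\le\zeta\le P$, the upper bound coming from a serial schedule.

For integer durations, $\zeta=z_\infty$. To see this, let $U$ be uniform on $(0,1)$. A solution of (DDT) gives the random plan $S_i=\min\{t:\xi_{it}\ge U\}$, whose expected makespan is at most the objective value. Conversely, given a random plan independent of $U$, round all its start times and its makespan by $S\mapsto\lfloor S+U\rfloor$. This preserves (1) and the expected makespan. The load in period $t$ becomes the average of the old load at time $t+1-U$. The distributions of the rounded start times therefore solve (DDT) for a large enough horizon.

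Now fix $0<\eta\le1/4$ and put $\delta=\eta^2/(6n^2)$. Suppose that $(p,\rho)$ and $(p',\rho')$ both have total duration $1$ and differ by at most $\delta$ in every coordinate. We claim that $(p',\rho')$ has a random plan whose makespan never exceeds $2/\eta$ and has expectation at most
$$\zeta(p,\rho)+13\eta. \tag{11}$$

Take a random plan $S$ for $(p,\rho)$ with expected makespan at most $\min\{1,\zeta(p,\rho)+\eta\}$. Toss an independent coin that shows heads with probability $\eta$. Call the outcome *exceptional* if the coin shows heads or the makespan of $S$ exceeds $1/\eta$. By Markov's inequality, this has probability at most $2\eta$.

In the exceptional case, use the serial schedule for $p'$, shifted by an independent amount uniform on $[0,4]$. This case contributes at most $2\eta/4=\eta/2$ to any load, and its makespan is at most $5$.

Otherwise, use $S'_i=S_i+i\delta+Y$, where $Y$ is independent and uniform on $[0,\eta]$. These start times satisfy (1) for $p'$. If activity $i$ is in progress at time $t$, then
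$$t-Y\in[S_i,\ S_i+p_i+(n+1)\delta).$$
This case therefore contributes at most
$$(1-\eta)\Bigl(1+n\delta+\frac{n(n+1)\delta}{\eta}\Bigr)\le(1-\eta)\Bigl(1+\frac\eta2\Bigr)\le1-\frac\eta2$$
to any load. Its makespan exceeds that of $S$ by at most $2\eta$.

The combined load is at most $1$, and the makespan is at most $\max\{5,1/\eta+2\eta\}\le2/\eta$. The expected makespan is at most $\zeta(p,\rho)+\eta+2\eta+10\eta$. This proves (11).

By symmetry, the two values of $\zeta$ differ by at most $13\eta$. Taking equal data in (11) and rounding as above also shows that, for an integer instance, $z_{DDT}$ with horizon $\lceil2P/\eta\rceil$ is within $13\eta P$ of $z_\infty$.

It remains to describe the algorithm. Cover the possible values of the vector
$$\bigl((p_i/P)_i,\ (\rho_{ik})_{i,k},\ \mathrm{OPT}/P\bigr)$$
by finitely many rational boxes of side at most $\delta$. Whether a box contains a member of the family is a Presburger sentence. For each box that does, find such a member by enumeration, and compute $\mathrm{OPT}/z_{DDT}$ with horizon $\lceil2P/\eta\rceil$.

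For any member in the same box, $\mathrm{OPT}/P$ differs from that of the chosen member by at most $\eta$, and $z_\infty/P$ differs from the computed normalized bound by at most $26\eta$. The normalized optima are at most $1$ and the normalized bounds are at least $1/n$. The ratios therefore differ by at most $27n^2\eta$. Choose $\eta\le\varepsilon/(27n^2)$ and return the largest computed ratio. $\square$

## 7 Concluding remarks

The comparisons of [1] concern the temporal constraints of a formulation, and Theorem 5 shows that comparisons of this type can be automated on affine families. As soon as one resource constraint takes part, no general procedure separates restated constraints from actual cutting planes. This holds even when the new constraint only fixes one variable to zero and its validity can be checked mechanically.

Two further consequences follow from Corollary 1. First, no computable function of $e$ bounds the size of the smallest instance separating $(F_e)$ from (DDT), when one exists. Agreement on benchmark instances of any computable size therefore cannot certify equivalence. Second, the provable equivalences are recursively enumerable while the true ones are not. If ZFC is consistent, some $(F_e)$ is thus equivalent to (DDT) although ZFC cannot prove it.

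These results do not prevent particular comparisons from being proved, and they say nothing about solver performance. They also leave room for procedures that compare individual numerical models, such as [17]. In our families the demands and the capacity grow with the parameters. We have not determined whether Theorems 1 and 3 remain true when only the durations and the horizon vary. Computations have been simulated in other time-expanded models with fixed coefficients, notably finite-horizon Markov decision processes [2], and those techniques may be relevant to this question.
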